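# The Exact Approximation Threshold of Constraint-Aware Cascading Bandits on Matroids

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study combinatorial bandits in which the agent chooses a list of arms that is independent in a matroid, calls them in order until one succeeds, and pays only for the calls it makes. Successes may be arbitrarily dependent, costs are unknown, and several long-term budgets must be met. We determine what fraction of the optimal reward can be learned efficiently. If the agent may spend $\beta\ge1$ times the budget, the answer is an explicit constant $\alpha(\beta)$, with $\alpha(1)\approx0.452$ and $\alpha(\beta)<1-1/e$ for every $\beta$. For each $\alpha<\alpha(\beta)$, a polynomial-time policy never overspends and has $\alpha$-regret bounded independently of the horizon. For each $\alpha>\alpha(\beta)$, every policy has linear regret or linear overspending for exponentially many rounds on some instance with submodular success probabilities. For explicitly given joint distributions, exceeding $\alpha(\beta)$ is NP-hard. Both lower bounds need only one budget and a cap on the list length.**

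## I. Introduction

In a combinatorial multi-armed bandit (CMAB) [3], an agent repeatedly selects a feasible set of arms and learns from their outcomes. Dai, Li, Liu, Yu and Lui [1] added long-term cost constraints and asked when relaxation and rounding (RR) gives low regret, low violation and polynomial running time together. One of their main applications is a cascade of at most $K$ large language models (LLMs), queried until one answer is satisfactory. For it they obtain the ratio $1-1/e$.

That guarantee rests on two simplifications. The success probability is computed as if the models failed independently, although they see the same query. The budget is also charged for the whole list, although the models after the first success are never called. Without these simplifications, the cost of an arm depends on the reward collected before it. An approximation algorithm then loses twice: it answers fewer queries, and it pays for more calls. We ask how much of the optimal reward can still be learned.

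The answer is

$$\alpha(\beta)=1-\exp\Big(-1+\sum_{k\ge1}\frac{J_k}{k\beta^k}\Big),\qquad J_k=\int_{[0,1]^{2k}}e^{-\sum_i z_i}\,\mathbb I\Big\{\sum_i v_i\le\sum_i z_i\Big\}\,dz\,dv,\tag{1}$$

where $\beta\ge1$ is the factor by which the agent may exceed the budget. Numerically, $\alpha(1)\approx0.452$ and $\alpha(2)\approx0.570$. No proof uses these decimals.

We make three contributions.

1. We give an offline algorithm that approaches $\alpha(\beta)$ on every matroid and evaluates only feasible lists (Theorem 1). It performs exchanges while a reference solution slides toward the front of the list.
2. We turn it into a learning policy with zero violation and bounded regret (Theorem 2). The bound involves no gap and no minimum observation probability.
3. We prove that $\alpha(\beta)$ is optimal, both computationally and statistically (Theorem 3).

## II. Related Work

Table I places the problem among its neighbors. We know of no earlier tight guarantee that combines its four features.

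**TABLE I: Comparison with related work.**

| Work | Arbitrary dependence? | Pays only for calls? | Long-term budget? | Matroid on the list? | Guarantee |
|---|---|---|---|---|---|
| C2MAB-V [1] | × | × | ✓ | ✓ | $1-1/e$ |
| Cost-aware cascades [6], [7] | × | ✓ | × | × | Optimal net reward |
| Min-sum cover and search [8]–[11] | ✓ | ✓ | × | × | At best 4 times the optimal cost |
| Submodular bandits [19] | ✓ | × | × | ✓ | $1-1/e$ |
| This paper | ✓ | ✓ | ✓ | ✓ | $\alpha(\beta)-\varepsilon$, tight |

Cascading bandits [4] and bandits with knapsacks [5] supply our feedback model and benchmark. The precursor [2] of [1] measures violation on the called arms, but its optimization still budgets for the whole list. The ratio $1-1/e$ in [1] is measured against a benchmark that also pays for the whole list, so it does not conflict with our lower bound.

Min-sum set cover minimizes the expected cost of reaching a success, with no limit on the list. Feige, Lovász and Tetali [8] proved that its threshold is 4. We borrow their idea of combining differently scaled copies of a hard coverage instance. Spreading a solution over time before rounding also appears in the kernel method of [12].

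Our search builds on continuous greedy [13], non-oblivious local search [14], and especially the exchange process of [15]. The distortion factor comes from Feldman [16], weighted sums over prefixes from [17], and the enumeration of expensive arms from work on knapsack constraints such as [18]. The learning stage uses explore-then-commit [20] and virtual queues [21]. Bounded regret below an approximation factor also appears in [19]. The new ingredients are the curve behind (1), the sliding comparison, and the matching dual certificate.

## III. Model and Preliminaries

### A. Reward and Cost Functions

There are $L$ arms. An unknown monotone submodular function $f:2^{[L]}\to[0,1]$, with $f(\emptyset)=0$, gives the probability that a set of arms produces a success. The main example is $f(A)=\Pr\{\text{some arm of }A\text{ succeeds}\}$ under an arbitrary joint distribution.

An action is a list $S$ of distinct arms, possibly empty. Let $S_{<i}$ be the set of arms before $i$. Arm $i\in S$ is called with probability

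$$q_i(S)=1-f(S_{<i}),$$

and we put $q_i(S)=0$ for $i\notin S$.

There are $d$ resources. Each round has an i.i.d. cost matrix in $[0,1]^{d\times L}$ with unknown mean $c$. Its entries may depend on each other, but the matrix is independent of the successes. Thus $S$ has expected reward $f(S)$ and expected cost vector $c\,q(S)$.

### B. Feedback Model

In round $t$ the agent chooses $S_t$, and the environment draws a hidden uniform $\xi_t\in(0,1]$. Arms are called in order until the called set $A$ has $f(A)\ge\xi_t$, which earns reward 1, or until the list ends. For a joint distribution of successes, this has the same law as stopping at the first success. The agent observes the reward, the stopping position and the costs of the called arms.

### C. Long-term Constraints and Feasible Sets

A list is *feasible* if its arms form an independent set of a known loopless matroid $\mathcal F$. Every played list must be feasible. Each resource has budget $b>0$ per round. We may assume $b\le L$, and we put $B=\max\{1,1/b\}$. The benchmark is the best distribution over feasible lists:

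$$\mathrm{OPT}=\max\{\mathbb E f(S):\ \mathbb E\,c\,q(S)\le b\mathbf 1\}.$$

By averaging, no policy that meets the budgets in expectation earns more than $T\cdot\mathrm{OPT}$. For a known horizon $T$, the regret and cumulative violation are

$$R^\alpha(T)=\alpha T\,\mathrm{OPT}-\mathbb E\sum_{t\le T}f(S_t),\qquad V^\beta(T)=\Big[\max_{k\le d}(\text{total use of resource }k)-\beta bT\Big]_+.$$

Running time counts arithmetic operations and independence tests.

### D. The Threshold Curve

Fix $\beta\ge1$ for the rest of the paper.

**Lemma 1.** *There are continuous nonincreasing functions $s,u:(-\infty,0]\to[0,1]$ with*

$$u(\sigma)=e^{-1}+\int_0^1e^{-z}s(\sigma-z)\,dz,\qquad \beta s(\sigma)=\int_\sigma^{\min\{\sigma+1,0\}}u(\sigma')\,d\sigma'.\tag{2}$$

*They satisfy $s(0)=0$ and $1-u(0)=\alpha(\beta)>0$.*

*Proof.* Put $\gamma=1-1/e$. The map $u\mapsto s\mapsto u$ defined by (2) preserves continuous nonincreasing $[0,1]$-valued functions. It contracts the supremum norm by $\gamma/\beta$, so it has a fixed point. Since $s$ is continuous and $s(0)=0$, we have $u(0)<1$.

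Let $Y$ be a uniform variable on $[0,1]$ minus an independent variable with density $e^{-z}/\gamma$ on $[0,1]$. Then

$$u(\sigma)=e^{-1}+(\gamma/\beta)\,\mathbb E\big[u(\sigma+Y)\,\mathbb I\{\sigma+Y\le0\}\big].$$

Let $\Sigma_k$ be the random walk with steps distributed as $Y$. Iterating gives

$$e\,u(0)=\sum_{k\ge0}(\gamma/\beta)^k\Pr\{\Sigma_1,\dots,\Sigma_k\le0\}=\exp\Big(\sum_{k\ge1}\frac{(\gamma/\beta)^k}{k}\Pr\{\Sigma_k\le0\}\Big).$$

The second equality is the Sparre Andersen identity [26, Section XII.7], valid for any i.i.d. walk and any parameter in $[0,1)$. Finally, $\gamma^k\Pr\{\Sigma_k\le0\}=J_k$. □

## IV. Algorithm Design

### A. Motivation for Sliding

Equation (2) has an informal reading. Spread an optimal list along the time axis $(-\infty,0]$. An arm that this list calls with probability $s(\sigma)$ receives the window $[\sigma,\sigma+1]$, cut off at 0. The window has length at most one because the matroid has room for only one copy of the optimum.

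After a fraction $y$ of a window, an efficient algorithm can secure a fraction $1-e^{-y}$ of the arm's contribution. Its failure probability at time $\sigma$ is then $u(\sigma)$. The second equation says that every arm is called $\beta$ times as often as in the optimal list.

The difficulty is to secure these values for all prefixes with one list. We use a separate clock $\tau\in[0,1]$. At clock value $\tau$, the analysis places each optimal arm at offset $1-\tau$ in its window. The optimal arms before any given time then always form a prefix of the optimal list, and this prefix grows with $\tau$.

### B. Sliding Exchange for Priced Optimization

Given prices $p\in\mathbb R_+^L$, the *profit* of a list is $f(S)-p\cdot q(S)$. Suppose we know a number $Z$ with $f([L])\le Z\le1$. A *$\zeta$-probe* takes a samplable distribution over feasible lists and returns its success probability within $\pm\zeta Z$.

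Fix $\delta\in(0,1)$ and $\varepsilon\le\alpha(\beta)/20$ with $1/\varepsilon$ an integer. Put $n=\varepsilon^{-2}$. The *slots* are $\mathcal M=\{-n^2,\dots,0\}$, so $|\mathcal M|\le4n^2$.

A *layout* $X$ is a set of (arm, slot) pairs. It is feasible if its arms are distinct and independent. We write $f(X)$ for the value of its arms and $X_{<m}$ for its pairs in slots below $m$. Its total price is $p(X)$, and $\pi(X)\in\mathbb R^{\mathcal M}$ lists its price in each slot.

**Definition 1 (Guess).** *A guess consists of three objects.*

1. *A scale $\hat v\in\{Z,Z/2,Z/4,\dots\}$ with $\hat v\ge\delta Z/4$. Put $\rho=\varepsilon^7\hat v$ and $\mu=\varepsilon^3\hat v$. An arm is cheap if its price is at most $\rho$, and expensive otherwise.*
2. *A feasible layout $H$ of expensive arms.*
3. *A vector $\theta\in\mathbb R_+^{\mathcal M}$ of multiples of $\rho$, with $p(H)+\|\theta\|_1\le2\hat v/\varepsilon$.*

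There are $O_\varepsilon(L^{2\varepsilon^{-8}}\log(4/\delta))$ guesses. Put $z(\tau)=\lfloor n(1-\tau)\rfloor$, and put $\theta_j=0$ for $j\notin\mathcal M$. Each guess defines

$$P_m(\tau)=\int_0^\tau\theta_{m-z(\tau')}\,d\tau',\qquad \lambda_m=\pi_m(H)+P_m(1),$$

$$F(X)=f(H\cup X)+\sum_{m\in\mathcal M}\lambda_m f\big((H\cup X)_{<m}\big).$$

The function $F$ is monotone and submodular on sets of pairs. Its second term credits early successes with the later costs that they save.

Let $X[\tau]$ keep each pair of $X$ independently with probability $\tau$. Our potential is

$$\Psi_\tau(X)=e^{\tau-1}\,\mathbb EF(X[\tau])-\tau p(X)-2n\,\Gamma_\tau(X),\qquad \Gamma_\tau(X)=\sqrt{\mu^2+\|\tau\pi(X)-P(\tau)\|_2^2}.$$

The last term keeps the actual slot prices close to those used in $F$.

A *move* from $X$ deletes at most one pair and adds at most one pair with a cheap arm, keeping $H\cup X$ feasible. Doing nothing is a move. Let $1/h$ be a multiple of $n$ of order $L^2/\delta$, with a sufficiently large constant depending on $\varepsilon$.

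**Algorithm 1** `SLIDE`$(p)$

1. For each guess, start from $X=\emptyset$. For $\tau=h,2h,\dots,1$, make the move with the largest estimated $\Psi_\tau$. Then sort $H\cup X$ by slot to obtain a candidate list.
2. Among the candidates and the empty list, return one with the largest estimated profit.

All estimates use $h^2$-probes. They involve only subsets of feasible layouts.

### C. Online Learning

Set

$$\delta=\frac{\varepsilon}{12LB},\qquad G=2\beta L\sqrt d,\qquad N=\Big\lceil\frac{4G^2}{\delta\varepsilon^2b^2}\Big\rceil,\qquad n_0=\frac4\varepsilon.$$

A probe is implemented by playing lists from its distribution and averaging the rewards.

**Algorithm 2** `SLIDE-LEARN`

Throughout, if some resource has fewer than $L$ units of its allowance $\beta bT$ left, play the empty list from then on.

1. Play uniformly random single arms until $n_0$ successes occur. If this takes $T_0$ rounds, set $Z=\min\{1,2Ln_0/T_0\}$ and $\eta=2\delta Z/G^2$.
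2. Play each arm alone to obtain an estimate $\hat c$ of $c$ with entrywise error at most $\varepsilon b/L$.
3. Set $Q_1=0\in\mathbb R^d$. For $k=1,\dots,N$, compute $S^k=$ `SLIDE`$(\eta\hat c^\top Q_k)$. Estimate $q(S^k)$ by $\hat q^k\in[0,1]^L$ using $(1/N)$-probes, and set $Q_{k+1}=[Q_k+\hat c\hat q^k-(1+\varepsilon)\beta b\mathbf 1]_+$.
4. In every remaining round, play a uniformly random list from $S^1,\dots,S^N$.

## V. Theoretical Analysis

### A. Approximation Analysis

For $z=0,\dots,n-1$, put $\omega_z=e^{-z/n}-e^{-(z+1)/n}$. Then $\omega_z\le1/n$ and $e^{-1}+\sum_z\omega_z=1$. The first lemma spreads an arbitrary list along the curve (2).

**Lemma 2.** *Let $O$ be a list with $v=f(O)>0$, and put $\Delta_o=f(O_{<o}\cup\{o\})-f(O_{<o})$. Let $z_o$ be uniform on $\{0,\dots,n-1\}$. Let $w_o$ equal $z$ with probability $\omega_z$ and $\infty$ with probability $1/e$. There are random labels $j_o\in\mathcal M$, with all these variables independent, such that*

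$$\sum_{o\in O}\Delta_o\Pr\{j_o+w_o\le0\}\ge(\alpha(\beta)-1/n)\,v,\tag{3}$$

*and, for every $o\in O$,*

$$\mathbb E\Big[\mathbb I\{j_o+z_o\le0\}\Big(1-\sum_{i\ne o}\Delta_i\,\mathbb I\{j_i+w_i<j_o+z_o\}\Big)\Big]\le\beta q_o(O)+\frac4n.\tag{4}$$

*Proof.* The function $r(\sigma)=[1+\sigma/n]_+(1-s(\sigma))$ is continuous and nondecreasing, with $r(-n)=0$ and $r(0)=1$. Draw $x_o$ so that $vx_o$ is uniform on $[f(O_{<o}),f(O_{<o})+\Delta_o]$. Let $\sigma_o$ be the least point of $[-n,0]$ with $r(\sigma_o)=x_o$, and set $j_o=\lceil n\sigma_o\rceil$. The intervals tile $[0,v]$, so $\sum_o\Delta_o\Pr\{\sigma_o\le\sigma\}=v\,r(\sigma)$.

Write $z_o=\lfloor nV_o\rfloor$ and $w_o=\lfloor nW_o\rfloor$. Here $V_o$ is uniform on $[0,1)$, while $W_o$ has density $e^{-z}$ on $[0,1)$ and is otherwise infinite. For $\sigma\le0$ define

$$a(\sigma)=\sum_o\Delta_o\Pr\{\sigma_o+W_o\le\sigma\}=v\int_0^1e^{-z}r(\sigma-z)\,dz.$$

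If $-n\le\sigma'\le\sigma\le0$ and $\chi=v(1+\sigma'/n)$, the first equation of (2) gives

$$a(\sigma)\ge\chi\,(1-u(\sigma))-v/n.\tag{5}$$

Since $\sigma_o+W_o\le0$ implies $j_o+w_o\le0$, the case $\sigma'=\sigma=0$ proves (3).

To bound the left side of (4), we make three changes to it.

- Replace $\{j_o+z_o\le0\}$ by $\{\sigma_o+V_o\le0\}$. The former event implies $\sigma_o+V_o<1/n$, so this lowers the expectation by at most $1/n$.
- Replace $\{j_i+w_i<j_o+z_o\}$ by $\{\sigma_i+W_i\le\sigma_o+V_o\}$. The former event holds whenever $\sigma_i+W_i\le\sigma_o+V_o-2/n$. The density of $W_i$ is at most 1, so this lowers the expectation by at most $2/n$.
- Insert the missing term $i=o$, using an independent copy $(\sigma_o',W_o')$. The density of $W_o'$ is at most that of an independent uniform $V_o'$, and $\Pr\{\sigma_o'+V_o'\le\sigma_o+V_o\}=1/2$. So this lowers the expectation by at most $\Delta_o/2$.

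The left side of (4) is therefore at most

$$\mathbb E\int_{\sigma_o}^{\min\{\sigma_o+1,0\}}(1-a(\sigma))\,d\sigma+\frac{\Delta_o}2+\frac3n.$$

Apply (5) with $\sigma'=\sigma_o$, and then the second equation of (2). The integral is at most

$$1-\chi+\chi\beta s(\sigma_o)+1/n\le\beta\big(1-\chi(1-s(\sigma_o))\big)+1/n=\beta(1-vx_o)+1/n.$$

Since $\mathbb E(1-vx_o)=q_o(O)-\Delta_o/2$ and $\beta\ge1$, this proves (4). □

The next lemma shows that the search keeps up with any sliding reference solution.

**Lemma 3.** *Fix a guess. Let $O'$ be a set of cheap arms whose union with the arms of $H$ is independent, with $p(O')\le2\hat v/\varepsilon$ and labels $j_o\in\mathcal M$. Suppose $\theta_j$ is the total price of the arms of $O'$ with label $j$, rounded down to a multiple of $\rho$. Put*

$$C_z=\{(o,j_o+z):o\in O',\ j_o+z\le0\}.$$

*The candidate for this guess has profit at least $\Phi-7\varepsilon\hat v-O_\varepsilon(L^2hZ)$, where*

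$$\Phi=e^{-1}F(\emptyset)+\sum_{z=0}^{n-1}\omega_zF(C_z)-p(H)-\frac1n\sum_{z=0}^{n-1}p(C_z).$$

*Proof.* Fix $\tau>0$ and the current layout $X$, and write $C=C_{z(\tau)}$.

*Step 1: Comparison moves.* Brualdi's theorem [25] states that any two bases $I,I'$ of a matroid admit a bijection $\varphi:I\to I'$, fixing $I\cap I'$, such that each $I-i+\varphi(i)$ is a base. Contract the arms of $H$, add $L$ free dummy arms, and truncate to rank $L$. Pad the arms of $X$ and of $C$ to bases with dummies. The theorem gives $L$ moves that together delete every pair of $X$ once and add every pair of $C$ once.

Let $X^1,\dots,X^L$ be the results of these moves, each applied to $X$. For a function $\psi_\tau$ of layouts, define

$$\mathcal D\psi=\partial_\tau\psi_\tau(X)+\frac1\tau\sum_{l=1}^L\big(\psi_\tau(X^l)-\psi_\tau(X)\big),$$

using the left derivative in $\tau$.

*Step 2: The three terms of the potential.* Let $\bar F_\tau(X)=\mathbb EF(X[\tau])$. The losses from the single deletions sum to $\tau\,\partial_\tau\bar F_\tau(X)$. By submodularity and monotonicity, adding a pair $y$ after a deletion gains at least $\tau\,\mathbb E[F(X[\tau]\cup\{y\})-F(X[\tau])]$. These gains sum over $y\in C$ to at least $\tau(F(C)-\bar F_\tau(X))$. Hence

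$$\mathcal D(e^{\tau-1}\bar F_\tau)\ge e^{\tau-1}F(C).$$

For the linear term, $\mathcal D(\tau p)=p(C)$.

For the last term, put $D=\tau\pi(X)-P(\tau)$. All moved arms are cheap, so $\sum_l\|\pi(X^l)-\pi(X)\|_2^2\le\rho(p(C)+p(X))$. Concavity of the square root gives

$$\mathcal D\Gamma\le\frac{2\langle D,\pi(C)-P'(\tau)\rangle+\tau\rho\,(p(C)+p(X))}{2\Gamma}.$$

The choice of $\theta$ gives $\|\pi(C)-P'(\tau)\|_2\le2n\rho$. Also $p(C)\le2\hat v/\varepsilon$ and $\tau p(X)\le2n\|D\|_2+2\hat v/\varepsilon$. Since $\Gamma\ge\max\{\mu,\|D\|_2\}$,

$$2n\,\mathcal D\Gamma\le2n\Big(3n\rho+\frac{2\rho\hat v}{\varepsilon\mu}\Big)=(6\varepsilon^3+4\varepsilon)\hat v\le5\varepsilon\hat v.$$

Together these bounds yield

$$\mathcal D\Psi\ge e^{\tau-1}F(C_{z(\tau)})-p(C_{z(\tau)})-5\varepsilon\hat v.\tag{6}$$

*Step 3: Summation.* We have $0\le F\le3Z/\varepsilon$ and $\hat v\le Z$. On each interval where $z(\tau)$ is constant, $D$ is affine in $\tau$ and $0\le\partial_\tau^2\Gamma\le\|\partial_\tau D\|_2^2/\mu$. Thus the first two $\tau$-derivatives of $\Psi$ are $O_\varepsilon(LZ)$ and $O_\varepsilon(L^2Z)$. The probes estimate $\Psi$ within $O_\varepsilon(h^2Z)$.

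The best move gains at least zero, and at least the average gain of the $L$ comparison moves. When $\tau\ge Lh$, it therefore gains at least $h/\tau$ times their total gain. The chosen layout $X'$ then satisfies

$$\Psi_\tau(X')-\Psi_{\tau-h}(X)\ge h\,\mathcal D\Psi-O_\varepsilon(L^2h^2Z).$$

Each of the fewer than $L$ earlier steps falls short of $h$ times the right side of (6) by at most $O_\varepsilon(LhZ)$.

Now $\Psi_0(\emptyset)=e^{-1}F(\emptyset)-2\varepsilon\hat v$, and $e^{\tau-1}$ integrates to $\omega_z$ over $\{\tau:z(\tau)=z\}$. Summing over the steps, the final layout satisfies

$$\Psi_1(X)-p(H)\ge\Phi-7\varepsilon\hat v-O_\varepsilon(L^2hZ).$$

In the sorted list, an arm in slot $m$ is called with probability at most $1-f((H\cup X)_{<m})$. The profit is therefore at least

$$F(X)-p(H)-p(X)-\|\pi(X)-P(1)\|_1\ge\Psi_1(X)-p(H).\qquad\square$$

**Theorem 1.** *For fixed $\varepsilon$, Algorithm 1 uses $\mathrm{poly}(L,1/\delta)$ operations and probes. For every $p\ge0$ and every feasible list $O$, its output $S$ satisfies*

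$$f(S)-p\cdot q(S)\ge(\alpha(\beta)-14\varepsilon)f(O)-\beta\,p\cdot q(O)-\delta Z.\tag{7}$$

*Proof.* The running time follows from the numbers of guesses, steps and moves.

Delete from $O$ the suffix of arms with $q_o(O)<\varepsilon$. If anything is deleted, the remaining prefix has value above $1-\varepsilon$. It thus suffices to prove (7) for the shortened list with $13\varepsilon$ in place of $14\varepsilon$. The final selection loses only $O_\varepsilon(Lh^2Z)\le\delta Z/2$. So we need one candidate, or the empty list, that meets the bound with additive error $\delta Z/2$.

Let $v=f(O)$. If $v<\delta Z/2$ or $p\cdot q(O)>v$, the empty list suffices. Otherwise $p(O)\le v/\varepsilon$, and some allowed scale $\hat v$ lies in $(v/2,v]$.

Draw the variables of Lemma 2. Let $O'$ be the cheap arms of $O$, and define $\theta$ as in Lemma 3. Let $H$ consist of the pairs $(o,j_o+z_o)$ with $o\in O$ expensive and $j_o+z_o\le0$. Every realization gives a legal guess.

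Let $\mathcal G$ consist of all labels and of the offsets $z_o$ of the expensive arms. Put $w_i'=z_i$ for expensive arms and $w_i'=w_i$ for cheap arms. Define

$$\lambda_m^*=\sum_op_o\Pr\{j_o+z_o=m\mid\mathcal G\},\qquad A_m=\sum_i\Delta_i\Pr\{j_i+w_i'<m\mid\mathcal G\}.$$

Then $\sum_{m\in\mathcal M}\lambda_m^*=p(H)+\frac1n\sum_zp(C_z)$ and $\lambda_m\ge\lambda_m^*-\rho$. Submodularity gives $f(A)\ge\sum_{i\in A}\Delta_i$ for every $A\subseteq O$. Substituting into $\Phi$,

$$\Phi\ge A_1-\sum_{m\in\mathcal M}\lambda_m^*(1-A_m)-4n^2\rho.$$

Take expectations. In each product $\lambda_m^*A_m$, drop the nonnegative terms with $i=o$. The other terms factor because distinct arms have independent variables. Replacing $w_i'$ by $w_i$ can only lower the bound, since $\omega_z\le1/n$. Lemma 2 now gives

$$\mathbb E\Phi\ge(\alpha(\beta)-1/n)v-\sum_op_o\big(\beta q_o(O)+4/n\big)-4n^2\rho\ge(\alpha(\beta)-6\varepsilon)v-\beta\,p\cdot q(O).$$

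Some realization attains at least this mean, and the algorithm tries its guess. Lemma 3 and the choice of $h$ finish the proof. □

### B. Regret and Violation Analysis

**Theorem 2.** *Fix $\beta\ge1$ and $0<\alpha<\alpha(\beta)$, and take $\varepsilon$ sufficiently small. On every instance and for every $T$, Algorithm 2 plays only feasible lists, uses $\mathrm{poly}(L,d,B)$ time per round, and satisfies*

$$V^\beta(T)=0\ \text{ surely},\qquad R^\alpha(T)\le\mathrm{poly}(L,d,B).$$

*The polynomials depend only on $\alpha$ and $\beta$.*

*Proof.* A round uses at most $L$ units of each resource, so the stopping rule gives zero violation. For the regret, assume $\mathrm{OPT}>0$. We first analyze lines 1–3 without the horizon or the stopping rule.

*Step 1: Estimation.* Let $\bar f=\frac1L\sum_if(\{i\})$. Playing a random single arm with probability $1/B$ meets the budgets, so

$$\bar f/B\le\mathrm{OPT}\le f([L])\le L\bar f.$$

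By Chebyshev's inequality, $T_0\bar f/n_0\in[1/2,3/2]$ with probability at least $1-\varepsilon$. In that case $f([L])\le Z\le4LB\cdot\mathrm{OPT}$.

Polynomially many samples make line 2 succeed with probability $1-\varepsilon$. Every probed mean is at most $Z$, so a $\zeta$-probe with $\ell$ samples fails with probability at most $2e^{-\ell\zeta^2Z/3}$. Thus $\mathrm{poly}(L,d,B)/Z$ rounds make all probes succeed with probability $1-\varepsilon$.

On an event of probability at least $1-3\varepsilon$, all estimates are therefore valid, and lines 1–3 take at most $\Pi/\mathrm{OPT}$ rounds for a polynomial $\Pi\ge1$. We condition on this event.

*Step 2: The learned distribution.* Put $\alpha'=\alpha(\beta)-14\varepsilon$. The optimal distribution has cost at most $(1+\varepsilon)b\mathbf 1$ under $\hat c$. Average (7) over it. Since $\|Q_k\|_\infty\le NL$, replacing $q(S^k)$ by $\hat q^k$ adds an error of at most $\eta dL^2\le\delta Z$. Hence

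$$\eta\big\langle Q_k,\ \hat c\hat q^k-(1+\varepsilon)\beta b\mathbf 1\big\rangle\le f(S^k)-\alpha'\,\mathrm{OPT}+2\delta Z.$$

The second vector in the inner product has norm at most $G$. It follows that

$$\frac\eta2\big(\|Q_{k+1}\|_2^2-\|Q_k\|_2^2\big)\le f(S^k)-\alpha'\,\mathrm{OPT}+3\delta Z\le4Z.$$

Sum over $k$. The first inequality shows that the uniform distribution on $S^1,\dots,S^N$ has reward at least $(\alpha'-\varepsilon)\mathrm{OPT}$. The second gives $\|Q_{N+1}\|_2/N\le2G/\sqrt{\delta N}\le\varepsilon b$. The errors in $\hat q^k$ and $\hat c$ each add at most $\varepsilon b$, so this distribution costs at most $(1+4\varepsilon)\beta b$ in each resource.

*Step 3: Exploitation.* Put $\Pi'=\Pi LB/\varepsilon+dL^2B^2/\varepsilon^3$. If $T\cdot\mathrm{OPT}\le\Pi'$, the regret is at most $\Pi'$.

Otherwise lines 1–3 use at most $\varepsilon T$ rounds and $\varepsilon bT$ of each resource, and $L\le\varepsilon bT$. The next $T'=\lfloor(1-7\varepsilon)T\rfloor$ rounds have expected use at most $(1-3\varepsilon)\beta bT$. By Chebyshev's inequality, the probability that some resource exceeds this by $\varepsilon bT$ is at most $dL^2/(\varepsilon^2b^2T)\le\varepsilon$.

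Each of these rounds is thus played with probability at least $1-\varepsilon$. Whether it is played depends only on earlier rounds. The unconditional expected reward is at least

$$(1-3\varepsilon)(1-\varepsilon)\,T'\,(\alpha(\beta)-15\varepsilon)\,\mathrm{OPT},$$

which is at least $\alpha T\cdot\mathrm{OPT}-1$ for small enough $\varepsilon$. □

### C. Lower Bound Analysis

The same curve determines the hard instance. For $x\in[0,1]$, define

$$\phi(x)=\inf\{\sigma\le0:1-s(\sigma)\ge x\}\in[-\infty,0],\qquad \kappa(x)=\frac{e^{\phi(x)}}{u(0)},\qquad b_0=\int_0^1(1-x)\kappa(x)\,dx.$$

Since $u\ge1/e$, we have $0\le\kappa\le e$. For a function $y\ge0$ on $[0,1]$, put $U(y)=\int_0^1e^{-y(x)}dx$. Inner products in this subsection are integrals over $[0,1]$.

**Lemma 4.** *There is a measurable $\nu:[0,1]\to[0,1]$ such that every chain $0=y_0\le y_1\le\dots\le y_\ell$ of bounded measurable functions satisfies*

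$$U(y_\ell)+\sum_{j=1}^\ell U(y_{j-1})\langle\kappa,y_j-y_{j-1}\rangle\ \ge\ u(0)+\beta b_0-\langle\nu,y_\ell-1\rangle.\tag{8}$$

*Proof.* Let $\xi$ be uniform on $(0,1)$. Let $y$ be the first member of the chain with $U(y)\le\xi$, or $y_\ell$ if there is none. Write $\ln_+=\max\{\ln,0\}$. Since $\mathbb E\ln_+(a/\xi)=a$ for $a\in(0,1]$, the left side of (8) equals

$$\mathbb E\big[\langle\kappa,y\rangle+\ln_+(U(y)/\xi)\big].\tag{9}$$

For $\sigma\le0$, put $y^\sigma=\min\{1,[\sigma-\phi]_+\}$. The set $\{x:\phi(x)>\sigma\}$ has measure $s(\sigma)$, so (2) gives $U(y^\sigma)=u(\sigma)$. As $\sigma-y^\sigma$ is nondecreasing in $\sigma$, so is $e^\sigma u(\sigma)$.

Suppose first that $\xi<u(-\infty)$. Choose $\sigma=\sigma(\xi)$ to be 0 if $\xi\le u(0)$, and otherwise to satisfy $u(\sigma)=\xi$. Then $\vartheta=e^\sigma u(\sigma)/u(0)$ lies in $[0,1]$. Convexity of $\ln U$ gives

$$\ln_+\frac{U(y)}\xi\ \ge\ \vartheta\ln\frac{U(y)}\xi\ \ge\ \ln_+\frac{u(0)}\xi-\frac{\langle e^{\sigma-y^\sigma},\,y-y^\sigma\rangle}{u(0)}.$$

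Put $\nu_\sigma=[e^{\sigma-1}-e^\phi]_+/u(0)\in[0,1]$, and consider the function $\kappa-e^{\sigma-y^\sigma}/u(0)$.

- Where $\sigma-1\le\phi\le\sigma$, it vanishes.
- Where $\phi>\sigma$, it is positive and $y^\sigma=0\le y$.
- Where $\phi<\sigma-1$, it equals $-\nu_\sigma$ and $y^\sigma=1$.

Using $y\le y_\ell$, the integrand of (9) is therefore at least

$$\langle\kappa,y^\sigma\rangle+\ln_+(u(0)/\xi)-\langle\nu_\sigma,y_\ell-1\rangle.$$

For $\xi\ge u(-\infty)$, the same bound holds trivially with $\sigma=-\infty$ and $y^{-\infty}=\nu_{-\infty}=0$.

For $\sigma'<0$ we have $\Pr\{\sigma(\xi)>\sigma'\}=u(\sigma')$. Wherever $\kappa(x)>0$, the second equation of (2) thus gives

$$\mathbb E\,y^{\sigma(\xi)}(x)=\int_{\phi(x)}^{\min\{\phi(x)+1,0\}}u=\beta s(\phi(x))=\beta(1-x).$$

Taking expectations proves (8) with $\nu=\mathbb E\,\nu_{\sigma(\xi)}$. □

Now fix a small $\varepsilon\in(0,1/3)$, unrelated to the algorithm's parameter, and let $m=\lceil2/\varepsilon^2\rceil$. Split $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ with equal integrals of $\nu+\varepsilon$. Each has length at most $\varepsilon$.

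Given an integer $k$ and success functions $f_j$ on disjoint arm sets $\mathcal E_j$, the *block instance* has

$$f(A)=\sum_j|I_j|\,f_j(A\cap\mathcal E_j).$$

There is one resource. Each arm of $\mathcal E_j$ has the deterministic cost $\frac1k\int_{I_j}\kappa$, and the budget is $b=b_0+6\varepsilon$. A list is feasible if it has at most $K=mk$ arms.

Call a list *flat* if, for every prefix $A$ and every $j$,

$$f_j(A\cap\mathcal E_j)\le1-e^{-|A\cap\mathcal E_j|/k}+\varepsilon/(m+1).$$

**Lemma 5.** *(i) If every block has $k$ arms of joint value at least $1-\varepsilon$ under $f_j$, then $\mathrm{OPT}\ge1-\varepsilon$. (ii) Every feasible flat list satisfies*

$$f(S)-c\,q(S)\le\alpha(\beta)-\beta b+8\beta\varepsilon.\tag{10}$$

*Proof.* For (i), list those arms block by block. An arm of block $j$ is called with probability at most $1-x+2\varepsilon$ for every $x\in I_j$. The cost is at most $b_0+2e\varepsilon<b$.

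For (ii), associate with each prefix $A$ the function equal to $|A\cap\mathcal E_j|/k$ on $I_j$. These functions form a chain, and each increment $\langle\kappa,y_l-y_{l-1}\rangle$ is the cost of the $l$-th arm. The cap $|S|\le mk$ gives $\langle\nu+\varepsilon,y_\ell-1\rangle\le0$, and hence $\langle\nu,y_\ell-1\rangle\le\varepsilon$.

The listed arms cost at most $m$ in total. By flatness, $1-f(S)+c\,q(S)$ is therefore at least the left side of (8) minus $\varepsilon$. Lemmas 1 and 4 give (10). □

We use the following form of Feige's theorem [22], proved in [23, Proposition 3.2]. For all constants $M>1$ and $\varepsilon'\in(0,1/e)$, given $k$ and an explicit normalized coverage function $f_0$, it is NP-hard to distinguish two cases:

- **Yes:** some $k$ arms have value 1.
- **No:** every set $A$ with $|A|\le Mk$ has $f_0(A)\le1-e^{-|A|/k}+\varepsilon'$.

**Theorem 3.** *Fix $\beta\ge1$ and $\alpha\in(\alpha(\beta),1]$. The following hold with a cardinality constraint, one resource, known deterministic costs and a constant budget $b$.*

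*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no policy running in time $\mathrm{poly}(L,T)$ keeps both $R^\alpha(T)$ and $\mathbb EV^\beta(T)$ below $\mathrm{poly}(L)\,T^{1-\Omega(1)}$ for all joint distributions of successes. This remains true if the distribution is given explicitly and time polynomial in its size is allowed.*

*(b) There is $c_0>0$ with the following property for infinitely many $L$. For every $T\le e^{c_0L}$ and every policy, of any running time, some monotone submodular $f$ gives*

$$R^\alpha(T)+\mathbb EV^\beta(T)\ge c_0T.$$

*Proof.* Take $\varepsilon$ small compared with $(\alpha-\alpha(\beta))/\beta$.

(a) Let every $f_j$ be a copy of $f_0$, with $M=m$ and $\varepsilon'=\varepsilon/(m+1)$. Then $f$ comes from an explicit joint distribution: draw a block and an element of its universe, and let the arms covering that element succeed. The finitely many real constants may be replaced by close rationals, with an arbitrarily small effect on Lemma 5.

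Simulate the policy for a sufficiently large polynomial $T$. In the Yes case, Lemma 5(i) and the regret bound give expected average reward at least $\alpha-2\varepsilon$. In the No case every feasible list is flat. Then (10) and the violation bound give expected average reward at most $\alpha(\beta)+9\beta\varepsilon$. Repeated simulation separates the cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$.

(b) We hide a good set in each block, in the manner of Nemhauser and Wolsey [24]. Each block has $Dk$ arms for a large constant $D$, so $L=mDk$. Choose a uniformly random $k$-subset $H_j\subseteq\mathcal E_j$, and define

$$f_j(A)=1-\Big(1-\frac ak\Big)\Big(1-\frac1k\Big)^{|A|-a},\qquad a=\big[|A\cap H_j|-\lfloor\varepsilon k\rfloor\big]_+.$$

A new arm of $H_j$ has marginal value $\frac1k(1-1/k)^{|A|-a}$. Any other new arm has $1-a/k$ times that value. Both $a$ and $|A|-a$ are nondecreasing in $A$, so $f_j$ is monotone and submodular. Also $f_j(H_j)\ge1-\varepsilon$, so $\mathrm{OPT}\ge1-\varepsilon$.

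Call a list *uninformed* if it has at most $\lfloor\varepsilon k\rfloor$ arms of each $H_j$. On its prefixes, each $f_j$ agrees with the null function $1-(1-1/k)^{|A|}$. For large $k$, feasible uninformed lists are therefore flat. A fixed feasible list fails to be uninformed with probability at most $m2^{mk}D^{-\varepsilon k}$, which is at most $me^{-2k}$ for large $D$.

Couple the runs on the null and hidden instances, using the same internal randomness and the same $\xi_t$. They agree as long as the null run plays uninformed lists, and that run is independent of the sets $H_j$. For $T\le e^k$, some fixed choice of these sets thus makes every played list uninformed with probability at least $1-me^{-k}$.

Other lists have profit at most 1. Summing (10) over the rounds gives

$$R^\alpha(T)+\mathbb EV^\beta(T)\ge T\big(\alpha(1-\varepsilon)-\alpha(\beta)-8\beta\varepsilon-(1+\beta b)me^{-k}\big).$$

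The coefficient of $T$ is bounded away from zero for small $\varepsilon$ and large $k$. □

### D. Discussions

**Reward versus violation.** Since $J_1=1-2/e$, formula (1) gives

$$\alpha(\beta)=1-\frac1e-\frac{e-2}{e^2\beta}+O(\beta^{-2}).$$

All $J_k$ are positive, so no constant factor of overspending restores the ratio $1-1/e$.

**Budgeting for the whole list cannot reach the threshold.** The RR method of [1] keeps the expected cost of all listed arms within $b$. In the block instance, take equal intervals and $\kappa(x)=e^{x-1}$, with $b_0$ defined from this $\kappa$. Lemma 5(i) is unchanged. The expression $1-e^{-y}-\kappa(x)y$ is maximized at $y=1-x$, so flat lists satisfy

$$f(S)-\sum_{i\in S}c_i\le1/e-b_0+\varepsilon.$$

As in Theorem 3(a), efficient policies with this accounting cannot exceed the ratio $1/e\approx0.368$ unless $\mathrm{NP}=\mathrm{RP}$.

**Some restriction on cost dependence is needed.** Suppose costs could depend freely on the query. With probability $\varepsilon$, draw a long query from the universe of $f_0$, where $\varepsilon'=0.1$. Otherwise draw a short query. The coverage arms are free. One extra arm answers exactly the short queries, and it costs $\varepsilon^2$ on short queries and 1 on long ones.

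Take $K=k+1$ and $b=\varepsilon^2$. The Yes case has optimum 1. In the No case, every feasible list containing the extra arm costs at least $\varepsilon/4$, so the budget $\beta b$ yields reward at most $(4\beta+1)\varepsilon$. Every constant ratio is then NP-hard to achieve.

## VI. Applications

### A. Multi-LLM Selection

Let the arms be LLMs whose answers to a query may be dependent in any way, with costs as in Section III-A. The resources may be money, tokens or per-provider call quotas. Theorems 2 and 3(a) give the following.

**Corollary 1.** *For cascades of at most $K$ models, with $K$ part of the input, every ratio below $\alpha(1)$ is learnable in polynomial time with zero violation and regret independent of $T$. No ratio above $\alpha(1)$ is efficiently learnable unless $\mathrm{NP}=\mathrm{RP}$.*

### B. Network Failover and Mobile Crowdsensing

In failover, the arms are candidate routes, tried until one delivers. Shared links make their failures dependent. In crowdsensing, the arms are users, contacted until one supplies a reading. Limits on the number of routes per carrier, or users per region, form partition matroids. Theorem 2 applies to both when attempt costs are independent of the outcomes, and it needs no model of the dependence among outcomes.

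## VII. Conclusion and Future Directions

Formula (1) is the exact approximation threshold for budgeted cascades with dependent outcomes on matroids. Regret is bounded below the threshold, and efficient learning fails above it.

Two questions remain open. Our polynomial has degree $O(\varepsilon^{-8})$ at distance $\varepsilon$ from the threshold, so the algorithm is not practical, and we do not settle the endpoint $\alpha=\alpha(\beta)$. Also, Theorem 3(b) uses general submodular functions. For joint distributions of successes, we have proved only the computational barrier.
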